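\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,times}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kb}{\overline{\mathcal{K}}}
\newcommand{\CD}{\mathrm{CD}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dive}{div}
\allowdisplaybreaks

\title{\bf Student-$t$ Flow Matching Contracts onto Convex Domains:\\
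A Finite-Dimensional Caffarelli Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify when flow matching with a Student-$t$ prior is a contraction. For a prior with $\nu>2$ degrees of freedom and a smooth positive density $f$ on a bounded convex domain, the map from a noisy point and its noise level to the generated sample is $1$-Lipschitz if and only if $f^{1/(\nu-2)}$ is concave. A quantitative form of this fact gives a finite-dimensional version of Caffarelli's contraction theorem. Every probability measure on a convex domain that satisfies the curvature-dimension condition $\CD(\rho,N)$, with $\rho>0$ and $N$ an integer, is the image of the uniform measure on the unit sphere $S^{N+1}$ under a $3\sqrt{(N+1)/\rho}$-Lipschitz map. Up to the factor $3$ and one dimension, this confirms in Euclidean space the model space proposed by E.~Milman. We show that the factor cannot be lowered below $\sqrt2$, nor the dimension below $N$. For $\rho\le0$ we obtain bounds in terms of the radius, which cover the uniform measure on every convex body and smooth multimodal densities. As a consequence, the deterministic Euler sampler has a Wasserstein guarantee with no exponential dependence on the dimension, and it returns feasible samples without a mirror map or early stopping.
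\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,liu,albergo} turns a prior into a target by an ordinary differential equation. Let $Z_0$ be drawn from the prior and, independently, $Z_1$ from the target $\mu$ on $\R^d$. Put $Z_t=(1-t)Z_0+tZ_1$. The flow of
\begin{equation}\label{eq:ode}
\dot z_t=v(z_t,t),\qquad v(z,t)=\frac{\E[Z_1\mid Z_t=z]-z}{1-t},
\end{equation}
has the same marginals as $Z_t$. We write $\Phi_t$ for the map $z_t\mapsto z_1$, and $\Phi=\Phi_0$. The Lipschitz constants of these maps govern how learning and discretization errors reach the output. They also determine which inequalities the target inherits from the prior.

\textbf{Heavy-Tailed Priors on Convex Domains.}
Flow matching with the Student-$t$ prior $t_{d,\nu}(z)\propto(\nu+|z|^2)^{-(d+\nu)/2}$ is called \emph{t-Flow} \citep{pandey}. \citet{guan} combine it with a mirror map to generate samples in a convex domain $\K$. They show that the velocity field is $L_1$-Lipschitz up to a stopping time $T<1$, where $L_1$ contains the factor $(d+\nu)/(1-T)^2$, and they deduce a Wasserstein bound with prefactor $e^{6L_1}/L_1$. Their guarantee on $\K$ requires the density to vanish at the boundary. They attribute the exponential to non-convexity, and they list its removal and the choice of $\nu$ as directions for future work. Behind both lies one question: which kind of convexity does a Student-$t$ prior respond to?

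\textbf{Contraction Theorems.}
For the Gaussian prior the answer is log-concavity. \citet{caffarelli} proved that a $\rho$-strongly log-concave measure is a $\rho^{-1/2}$-Lipschitz image of the standard Gaussian, and \citet{kim} proved this for the heat flow map, which is the map of Gaussian flow matching. The hypothesis is the curvature-dimension condition $\CD(\rho,\infty)$. For $\CD(\rho,N)$ with finite $N$, \citet[Section~1.4]{milman} observed that the right model space of the same topological dimension is unclear, and proposed the round sphere $S^N$ as a source when $N$ is an integer. We show that in Euclidean space this problem and the question about t-Flow have a common answer.

\subsection{Challenges and Solutions}

\textbf{Geometric Challenges.}
The Gaussian argument applies the Brascamp--Lieb inequality to the posterior of $Z_1$ given $Z_t$, and compares two trajectories at equal times. A Student-$t$ posterior need not be log-concave, even for a uniform target. We instead use the description of t-Flow by the field lines of a Newtonian potential \citep{pfgm,pfgmpp}, and compare trajectories at \emph{equal potential}. This change of clock leaves their endpoints fixed, and only perturbations orthogonal to the field then matter.

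\textbf{Analytic Challenges.}
To obtain a map from a compact sphere, the Lipschitz constant must decay like the inverse distance to $\K$ in every direction, including directions in which the noise level is almost zero. We prove a variance inequality for the posterior in the directions orthogonal to the field. It holds once $d+\nu\ge N+2$, and it improves with the distance to $\K$ at the required rate.

\textbf{Contributions.}
We prove a contraction estimate for t-Flow (Theorem~\ref{thm:contract}) and show that its condition on $\nu$ is exact (Theorem~\ref{thm:iff}). Our main result is the resulting transport from the sphere (Theorem~\ref{thm:sphere}). It comes with lower bounds valid for all transport maps (Proposition~\ref{prop:lower}) and a comparison of the entire spectrum (Corollary~\ref{cor:spec}). Theorem~\ref{thm:euler} gives the sampling guarantee.

\section{Ingredients for a Contracting Flow}

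\subsection{Ingredient 1: The Curvature-Dimension Condition}

Throughout, $\K\subset\R^d$ is a nonempty open convex set contained in the centered ball of radius $R$. The probability measure $\mu$ has a positive continuous density $f$ on $\K$ and no mass elsewhere.

\begin{assumption}[$\CD(\rho,N)$]\label{a:cd}
Let $\rho\in\R$, $N\in[d,\infty)$ and $k=N-d$. If $k>0$, the function $g=f^{1/k}$ satisfies $\nabla^2g+\frac{\rho}{k}\,g\,I\preceq0$ on $\K$ in the sense of distributions. If $k=0$, then $f$ is constant and $\rho=0$.
\end{assumption}

For smooth $f$ and $k>0$ this is the usual Bakry--\'Emery inequality
\begin{equation}\label{eq:cd}
-\nabla^2\log f-\tfrac1k\,\nabla\log f\otimes\nabla\log f\succeq\rho I .
\end{equation}
The uniform measure on a convex body satisfies $\CD(0,d)$, and the $k$-th power of a concave function satisfies $\CD(0,d+k)$. Every density that is positive and $C^2$ on a neighborhood of $\Kb$, such as a truncated Gaussian mixture, satisfies $\CD(\rho,2d)$ for some $\rho\in\R$. We write $\rho_-=\max\{-\rho,0\}$.

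\subsection{Ingredient 2: The Degrees of Freedom}

The tail of the prior has to be matched to the dimension parameter of the target. Put
\[
n=d+\nu,\qquad p=n-2,\qquad \nu_*=d+2k+2+100\rho_-R^2 .
\]

\begin{assumption}[Degrees of Freedom]\label{a:nu}
If $\rho\ge0$, then $\nu\ge k+2$, that is, $p\ge N$. If $\rho<0$, then $\nu\ge\nu_*$, that is, $p\ge2N+100\rho_-R^2$.
\end{assumption}

In particular, $\nu=2$ suffices for the uniform measure on any convex body in any dimension.

The prior is a measure on a hemisphere written in flat coordinates. Let
\[
\langle z\rangle=\sqrt{\nu+|z|^2},\qquad
\theta(z)=\frac{(z,\sqrt\nu)}{\langle z\rangle}\in S^d_+=\{\theta\in S^d:\theta_{d+1}\ge0\},
\]
and let $\sigma_\nu$ be the law of $\theta(Z_0)$. Write $Z_0$ as $\sqrt\nu$ times a standard Gaussian vector divided by an independent chi variable with $\nu$ degrees of freedom. This shows that $\sigma_\nu$ has density proportional to $\theta_{d+1}^{\nu-1}$. For integer $\nu$ it also shows that $\sigma_\nu$ is the image of the uniform measure on $S^{n-1}\subset\R^d\times\R^\nu$ under the $1$-Lipschitz map $(x,w)\mapsto(x,|w|)$. Spheres always have radius one and carry the geodesic distance.

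\begin{example}
Let $f(y)\propto(1-|y|^2)^{(\nu-2)/2}$ on the unit ball, with $\nu\ge2$. The map $\Phi$ is radial and monotone along rays, so it is determined by the measure it produces: $\Phi(z)=z/\langle z\rangle$. On the hemisphere this is the orthogonal projection. Its inverse is the gradient of $-\sqrt{\nu(1-|y|^2)}$, a multiple of the barrier term of \citet{guan} with $\kappa=1/2$. In this example the exact t-Flow is itself an inverse mirror map.
\end{example}

\section{t-Flow as a Gradient Flow on a Half-Space}\label{sec:lift}

Let $\HH=\R^d\times(0,\infty)$, and identify $y\in\R^d$ with $(y,0)$. For $X=(x,r)\in\HH$ and $y\in\K$ put
\[
W=X-y,\qquad \omega=\frac{W}{|W|},\qquad Y=\frac{W}{|W|^2},\qquad
u_j(X)=\int|W|^{-j}\,d\mu(y),\qquad \delta(X)=\mathrm{dist}(X,\K).
\]
Let $\E_X$ denote expectation over $y$ under the probability measure $|W|^{-n}\mu(dy)/u_n(X)$. Define
\[
m(X)=\E_Xy\in\Kb,\qquad F(X)=X-m(X)=\E_XW .
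\]
The last coordinate of $F$ is $r$, so $F$ never vanishes. Differentiation under the integral gives, for $e\in\R^{d+1}$,
\begin{equation}\label{eq:deriv}
\nabla u_p=-p\,u_nF,\qquad Dm(X)e=-n\Cov_X(y,Y\cdot e)=n\Cov_X(W,Y\cdot e).
\end{equation}

\textbf{Relation between the two flows.}
For $0<t<1$ let $\iota_t(z)=(z,\sqrt\nu(1-t))/t$. The posterior of $Z_1$ given $Z_t=z$ is proportional to $(\nu(1-t)^2+|z-ty|^2)^{-n/2}\mu(dy)$, so its mean is $m(\iota_t(z))$. This formula also shows that $v$ is smooth on $\R^d\times[0,1)$, with linear growth in $z$. If $z_t$ solves \eqref{eq:ode}, then $X=\iota_t(z_t)$ satisfies $dX/dt=-F(X)/(t(1-t))$. In the time $\tau=\log\frac{t}{1-t}$ the equation is autonomous:
\begin{equation}\label{eq:auto}
\frac{dX}{d\tau}=-F(X).
\end{equation}
By \eqref{eq:deriv}, its trajectories are the gradient lines of $u_p$. For integer $\nu$, this is the Newtonian potential of $\mu$ in $\R^{d+\nu}$. The description is due to \citet{pfgm,pfgmpp}.

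Let $P(X)$ be the limit as $\tau\to\infty$ of the solution of \eqref{eq:auto} started at $X$. We call $P$ the \emph{endpoint map}. It contains all the flow maps, since
\begin{equation}\label{eq:phiP}
\Phi_t=P\circ\iota_t\qquad(0<t<1).
\end{equation}

Algorithm~\ref{alg} is the Euler sampler for t-Flow, run in the original coordinates up to time one. Its learned denoiser takes values in $\Kb$. This can always be arranged by projection onto $\Kb$, which does not increase the error at any point. The last iterate is a value of the denoiser, so it is feasible.

\begin{algorithm}[t]
\caption{t-Flow on a convex domain}\label{alg}
\begin{algorithmic}[1]
\STATE Take a learned denoiser $\hat m:\R^d\times[0,1)\to\Kb$ and set $\hat v(z,t)=(\hat m(z,t)-z)/(1-t)$.
\STATE Fix an integer $J\ge2$, and set $h=1/J$ and $t_j=jh$. Draw $\bar z_0\sim t_{d,\nu}$.
\FOR{$j=0$ to $J-1$}
\STATE $\bar z_{j+1}=\bar z_j+h\,\hat v(\bar z_j,t_j)$
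\ENDFOR
\STATE Output $\bar z_J=\hat m(\bar z_{J-1},t_{J-1})$, whose law we denote by $\hat\mu$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:results}

Set $A=1$ if $\rho\ge0$, and $A=3e^{2\rho_-R^2}$ if $\rho<0$. Set $L=\min\{L_R,L_\rho\}$, where
\begin{equation}\label{eq:L}
L_R=\sqrt e\,A\,(\sqrt n+2)R,\qquad
L_\rho=\min\Big\{3,\ e^{3\sqrt{N/(n-1)}}\Big\}\sqrt{\frac{n-1}{\rho}},
\end{equation}
with the convention $L_\rho=\infty$ for $\rho\le0$.

\subsection{Contraction of the Endpoint Map}

We begin with the variance inequality. For a unit vector $\xi\in\R^{d+1}$ orthogonal to $F(X)$, define
\[
\beta(X,\xi)=n\,\E_X(\omega\cdot\xi)^2 .
\]
Since $\E_X(W\cdot\xi)=0$, equation \eqref{eq:deriv} gives $\xi\cdot DF(X)\xi=1-\beta(X,\xi)$. Thus $\beta-1$ is the growth rate under \eqref{eq:auto} of a perturbation orthogonal to the field.

\begin{proposition}[Transverse Variance Inequality]\label{prop:beta}
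Under Assumptions~\ref{a:cd} and~\ref{a:nu}, the following bounds hold with $\delta=\delta(X)$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $\rho\ge0$, then $\beta\le\big(1+\rho\delta^2/(n-1)\big)^{-1}$.
\item If $\rho<0$ and $\rho_-\delta^2<p/4$, then $\beta\le1+8\rho_-\delta^2/p$.
\item In all cases, $\beta\le nR^2/\delta^2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:posterior}. It adapts the $L^2$ approach to dimensional Brascamp--Lieb inequalities of \citet{nguyen} and \citet{kolesnikov}. For $\rho=0$, part~(i) expresses the convexity of the superlevel sets of $u_p$. That case also follows from the Borell--Brascamp--Lieb inequality \citep{borell,brascamp}, and it is in the spirit of the theorem of \citet{gabriel} on convex equipotentials.

Let $\lip P(X)$ be the limit, as $s\to0$, of the Lipschitz constant of $P$ on the ball of radius $s$ about $X$.

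\begin{theorem}[Contraction]\label{thm:contract}
Under Assumptions~\ref{a:cd} and~\ref{a:nu}, the endpoint map $P:\HH\to\Kb$ is well defined, and
\[
\lip P(X)\le\min\Big\{A,\ \frac{L}{\delta(X)}\Big\}\qquad\text{for all }X\in\HH .
\]
\end{theorem}

For $\rho\ge0$ the map $P$ is therefore $1$-Lipschitz on $\HH$. The next result shows that this property characterizes the hypothesis.

\begin{theorem}[Exact Condition on $\nu$]\label{thm:iff}
Let $\nu>2$, and let $f$ be any positive $C^2$ probability density on $\K$. The endpoint map is well defined and $1$-Lipschitz on $\HH$ if and only if $f^{1/(\nu-2)}$ is concave.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:contract}. They give a rule for choosing the prior: a density that is the $k$-th power of a concave function calls for $\nu\ge k+2$, whatever the dimension.

\subsection{Lipschitz Transport from the Sphere}

The decay $L/\delta$ lets us follow the field lines back to the sphere at infinity.

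\begin{theorem}[Finite-Dimensional Caffarelli Theorem]\label{thm:sphere}
Under Assumptions~\ref{a:cd} and~\ref{a:nu}, the t-Flow map factors as $\Phi=\widetilde\Phi\circ\theta$, where $\widetilde\Phi:S^d_+\to\Kb$ is $L$-Lipschitz and pushes $\sigma_\nu$ forward to $\mu$. For integer $\nu$, the measure $\mu$ is thus an $L$-Lipschitz image of the uniform measure on $S^{n-1}$. The choice $\nu=k+2$ gives the following.
\begin{enumerate}[label=(\roman*)]
\item If $\mu$ satisfies $\CD(\rho,N)$ with $\rho>0$ and $N$ an integer, it is the image of the uniform measure on $S^{N+1}$ under a map with Lipschitz constant at most
\[
3\sqrt{(N+1)/\rho}.
\]
\item If $\mu$ satisfies $\CD(0,N)$ with $N$ an integer, the same holds with constant $\sqrt e\,(\sqrt{N+2}+2)R$. This includes the uniform measure on every convex body, with $N=d$.
\end{enumerate}
\end{theorem}

No other choice of map can do much better. Let $L^*_D(\mu)$ be the infimum of the Lipschitz constants of maps that push the uniform measure on $S^D$ forward to $\mu$.

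\begin{proposition}[Lower Bounds]\label{prop:lower}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $k>0$, the density $f\propto\cos^k|y|$ on the ball of radius $\pi/2$ satisfies $\CD(k,N)$ with $N=d+k$. It has $L^*_D(\mu)=\infty$ for $D<N$, and for every $D$,
\[
L^*_D(\mu)\ge c_d:=\frac{\pi\sqrt{(d+1)/(2d)}}{\arccos(-1/d)} .
\]
Here $c_2=3\sqrt3/4$, and $c_d\to\sqrt2$ as $d\to\infty$.
\item The supremum of $L^*_D(\mu)$ over uniform measures on convex bodies in the ball of radius $R$ is at least $R\sqrt{D/3}$.
\item For $\rho<0$ and $k\ge\rho_-R^2$, some $\CD(\rho,1+k)$ measure on $(-R,R)$ has $L^*_D(\mu)\ge\frac14R\sqrt D\,e^{5\rho_-R^2/64}$.
\end{enumerate}
\end{proposition}

Letting $k\to\infty$ and then $d\to\infty$ in~(i) shows that the factor $3$ in Theorem~\ref{thm:sphere}(i) cannot be replaced by a number below $\sqrt2$. Taken literally, the Euclidean version of Milman's proposal asks for $L^*_N(\mu)\le\sqrt{(N-1)/\rho}$. By~(i), this fails in the plane for every integer $N\ge4$. Some constant factor must therefore be lost when $N$ is finite.

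The source $(S^d_+,\sigma_\nu)$ has the same topological dimension as the target, as Milman sought for spectral comparison. Let $0=\lambda_1(\mu)\le\lambda_2(\mu)\le\cdots$ be the min--max values of $\int|\nabla\varphi|^2d\mu/\int\varphi^2d\mu$ over Lipschitz functions $\varphi$.

\begin{corollary}[Spectral Comparison]\label{cor:spec}
If $\mu$ satisfies $\CD(\rho,N)$ with $\rho>0$ and real $N$, then for every integer $l\ge1$,
\[
\lambda_j(\mu)\ge\frac{\rho}{9}\cdot\frac{l(l+N)}{N+1}\qquad\text{whenever }j>\binom{d+l-1}{d}.
\]
\end{corollary}

This bound grows like $j^{2/d}$, the order in Weyl's law. Comparison with the Gaussian \citep{milman} gives $\rho\,l$ for the same $j$, which grows like $j^{1/d}$. The proofs for this subsection are in Appendix~\ref{app:sphere}.

We now place Theorem~\ref{thm:sphere} among earlier results. Lipschitz maps from the Gaussian onto compactly supported log-concave measures were obtained by \citet{mikulincer} with the heat flow, and by \citet{gwozdz} with optimal transport. Our use of one variance bound near $\K$ and another far from it follows the former. A Gaussian source does not detect $N$, and these maps do not yield maps from a sphere. In the other direction, our $\Phi$ is $L/\sqrt\nu$-Lipschitz on $\R^d$. As $\nu\to\infty$, the quotient $L_\rho/\sqrt\nu$ tends to Caffarelli's sharp constant $\rho^{-1/2}$, and for $\rho=0$ the quotient $L_R/\sqrt\nu$ tends to the constant $\sqrt e\,R$ of \citet{mikulincer}.

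\citet{carlier}, \citet{ammari} and \citet{ruan} estimate Brenier maps between densities of negative-power type, in the Euclidean metric. The closest work with a spherical source is that of \citet{ahz}, who prove Milman's contraction conjecture for two-spheres of positive curvature. In other Riemannian settings there are obstructions to contractions \citep{aryan}, and even to Lipschitz maps \citep{dudarov}. We know of no earlier theorem that gives, for all Euclidean $\CD(\rho,N)$ measures, a map from a sphere of dimension $N+O(1)$ with a universal loss in the constant.

\subsection{Guarantee for the Euler Sampler}

\begin{assumption}[Velocity Error]\label{a:eps}
The iterates of Algorithm~\ref{alg} satisfy
$h\sum_{j=0}^{J-1}\big(\E|\hat v(\bar z_j,t_j)-v(\bar z_j,t_j)|^2\big)^{1/2}\le\varepsilon$.
\end{assumption}

The error is measured at the iterates of the sampler, as it is in the proof of Theorem~7 of \citet{guan}. This differs from the training loss, which is measured along the interpolation. Apart from measurability, we assume no regularity of $\hat v$.

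\begin{theorem}[Sampling Error]\label{thm:euler}
Let Assumptions~\ref{a:cd}--\ref{a:eps} hold, with $\nu\ge3$. Every $\Phi_t$ with $0\le t\le1$ has Lipschitz constant at most
\[
\Lambda:=A+L/\sqrt\nu\le A\big(1+4R\sqrt{1+d/\nu}\,\big).
\]
The output of Algorithm~\ref{alg} lies in $\Kb$ and satisfies
\[
W_2(\mu,\hat\mu)\le\Lambda\Big[\varepsilon+\Big(\frac{18nR^2}{\sqrt\nu}+7\,\Gamma\sqrt n\Big)h\log\frac eh\Big],
\]
where $\Gamma=16(1+\rho_-R^2)$ if $\nu\ge\nu_*$, and $\Gamma=n(N+2)^2$ otherwise. In particular, $\nu=\nu_*$ gives
\[
W_2(\mu,\hat\mu)\le C\big(\varepsilon+\sqrt N\,h\log(e/h)\big),
\]
with $C$ depending only on $R$ and $\rho_-$.
\end{theorem}

The proof is in Appendix~\ref{app:euler}. For $\rho\ge0$ every constant is polynomial, even with a prior as heavy as $\nu=\max\{3,k+2\}$. For $\rho<0$ the only exponential is $e^{2\rho_-R^2}$, which measures the non-convexity of the target. Proposition~\ref{prop:lower}(iii) shows that $L$ must contain a factor of this type.

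The factor $\Lambda$ takes the place of $e^{6L_1}/L_1$ in \citet{guan}. The two sets of hypotheses are not nested: we need a curvature bound, while they need decay at the boundary. For the Gaussian prior, \citet{stephanovitch} obtains the rate $\sqrt d\,h$ up to logarithms for weakly log-concave targets, with errors measured along the interpolation and a regularity condition on $\hat v$. When $N=O(d)$, Theorem~\ref{thm:euler} reaches the same order for a Student-$t$ prior.

\section{Conclusion}

The convexity that suits a Student-$t$ prior with $\nu$ degrees of freedom is concavity of $f^{1/(\nu-2)}$. Under this condition t-Flow contracts onto the domain, and its terminal map is Lipschitz on the hemisphere that carries the prior. This gives both a finite-dimensional Caffarelli theorem and a stable constrained sampler. Two gaps remain in the former. The best universal factor lies between $\sqrt2$ and $3$, and we do not know whether $S^{N+1}$ can be replaced by $S^N$.

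\appendix

\section{Estimates for the Posterior}\label{app:posterior}

Assumptions~\ref{a:cd} and~\ref{a:nu} hold throughout this appendix. Fix $X\in\HH$, and let $y_0$ be its nearest point in $\Kb$. Then $\delta=|X-y_0|\le|W|\le\delta+2R$.

\textbf{Reduction to smooth data.}
Choose convex domains $\K_i\Subset\K$ with smooth boundaries that increase to $\K$. If $k>0$, let $g_i$ be a mollification of $g$ with $|g_i/g-1|\le1/(i+1)$ on $\overline{\K_i}$. The inequality in Assumption~\ref{a:cd} is linear with constant coefficients, so $g_i$ satisfies it. Let $\mu_i$ have density proportional to $g_i^k$ on $\K_i$, or be uniform on $\K_i$ if $k=0$. Then $\mu_i$ satisfies $\CD(\rho,N)$, and $\mu_i\to\mu$ in total variation.

For fixed $X$, the quantities $y_0$, $\delta$, $u_j$, $F$ and $Dm$ converge. A unit vector orthogonal to $F$ is a limit of unit vectors orthogonal to the approximating fields, and a point of $\Kb$ is a limit of points of $\K_i$. Hence Lemma~\ref{lem:local}, Proposition~\ref{prop:beta} and Lemma~\ref{lem:Dm} pass to the limit. In the proofs of this appendix we may assume that $\partial\K$ is smooth and that $f$ is smooth and positive on $\Kb$.

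\begin{lemma}\label{lem:local}
Put $N'=N+\frac43\rho_-R^2$ and $\chi=(n-1)/(n-1-N')$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item We have $|F|\le\E_X|W|\le\chi\delta$ and $\chi\le N+1$. If $\nu\ge\nu_*$, then $\chi\le2$ and $\E_X|W|^2\le4\delta^2$.
\item If $\rho>0$, then $|m(X)-y_0|^2\le3N/\rho$.
\item For $y'\in\Kb$ and $0<t\le1$, we have $\mu\{y:|y-y'|\le2Rt\}\ge e^{-\rho_-R^2}t^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that for $y,y'\in\Kb$,
\begin{equation}\label{eq:ray}
(y-y')\cdot\nabla\log f(y)\le k-\tfrac{\rho}{3}|y-y'|^2 .
\end{equation}
This is trivial if $k=0$. Otherwise let $\ell(t)=\log f(y'+t(y-y'))$. By \eqref{eq:cd}, $\ell''\le-\ell'^2/k-\rho|y-y'|^2$. Hence
\[
\ell'(1)=\int_0^1(2t\ell'+t^2\ell'')\,dt
\le\int_0^1\Big(2t\ell'-\frac{(t\ell')^2}{k}\Big)dt-\frac\rho3|y-y'|^2
\le k-\frac\rho3|y-y'|^2 .
\]

Let $j>0$. By convexity, the vector field $(y-y_0)f(y)|W|^{-j}$ has nonnegative outward flux through $\partial\K$. Its divergence in $y$ is
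\[
f|W|^{-j}\Big[d+(y-y_0)\cdot\nabla\log f+j\,\frac{(y-y_0)\cdot W}{|W|^2}\Big].
\]
Since $y-y_0=(X-y_0)-W$, we have $(y-y_0)\cdot W\le\delta|W|-|W|^2$. The divergence theorem and \eqref{eq:ray} give
\begin{equation}\label{eq:flux}
0\le\int\Big[N-\frac\rho3|y-y_0|^2-j+\frac{j\delta}{|W|}\Big]|W|^{-j}\,d\mu .
\end{equation}
In particular, $(j-N')u_j\le j\delta\,u_{j+1}$. Now $\E_X|W|=u_{n-1}/u_n$ and $\E_X|W|^2=u_{n-2}/u_n$. If $\rho\ge0$, then $N'=N$ and $n-1\ge N+1$. If $\nu\ge\nu_*$, then $n-2\ge2N'$. Taking $j=n-1$, and in the second case also $j=n-2$, proves~(a).

For~(b), take $j=n$ in \eqref{eq:flux} and use $\delta\le|W|$. This gives $\rho\,\E_X|y-y_0|^2\le3N$, and Jensen's inequality applies.

For~(c), apply \eqref{eq:ray} at the point $y'+t(y-y')$ to get $t\ell'(t)\le k+\frac43\rho_-R^2t^2$. Integration from $t$ to $1$ yields $f(y'+t(y-y'))\ge e^{-\rho_-R^2}t^kf(y)$. Therefore $\mu(y'+t(\K-y'))\ge e^{-\rho_-R^2}t^{d+k}$, and this set lies within distance $2Rt$ of $y'$.
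\end{proof}

Let $Q=(I-2\omega\omega^\top)/|W|^2$. This is the Hessian of $\log|W|$ with respect to $W$, and also the Jacobian of $Y$ with respect to $W$. Its operator norm is $|W|^{-2}$.

\begin{lemma}\label{lem:reilly}
Assume that the data are smooth. Let $j>0$, and let $q$ be the probability density on $\K$ proportional to $|W|^{-j}f$. For every $\varphi\in C^\infty(\Kb)$ with $\E_q\varphi=0$, there is a smooth field $b:\Kb\to\R^d\subset\R^{d+1}$ such that
\begin{align}
\E_q\varphi^2&=-\E_q[b\cdot\nabla\varphi],\label{eq:r1}\\
\E_q\varphi^2&\ge\E_q\Big[jQ(b,b)+\rho|b|^2+\frac1N(\varphi-jY\cdot b)^2\Big].\label{eq:r2}
\end{align}
\end{lemma}

\begin{proof}
Solve $\Delta\psi+\nabla\log q\cdot\nabla\psi=\varphi$ with zero Neumann data, and set $b=\nabla\psi$. Integration by parts gives \eqref{eq:r1}. For zero Neumann data, the weighted Reilly formula \citep{kolesnikov} states that
\[
\E_q\varphi^2=\E_q\big[\|\nabla^2\psi\|_{\mathrm{HS}}^2-\nabla^2\log q\,(b,b)\big]
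+\int_{\partial\K}\mathrm{II}(b,b)\,q .
\]
Here $\mathrm{II}$ is the second fundamental form, which is nonnegative by convexity. We have $-\nabla^2\log q\,(b,b)=jQ(b,b)-\nabla^2\log f\,(b,b)$. By \eqref{eq:cd} and Cauchy--Schwarz,
\[
\|\nabla^2\psi\|_{\mathrm{HS}}^2-\nabla^2\log f\,(b,b)
\ge\rho|b|^2+\frac{(\dive b)^2}{d}+\frac{(b\cdot\nabla\log f)^2}{k}
\ge\rho|b|^2+\frac{(\dive b+b\cdot\nabla\log f)^2}{N},
\]
where the term divided by $k$ is absent if $k=0$. Finally, $b\cdot\nabla\log q=b\cdot\nabla\log f+jY\cdot b$. Hence $\dive b+b\cdot\nabla\log f=\varphi-jY\cdot b$, which proves \eqref{eq:r2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
Apply Lemma~\ref{lem:reilly} with $j=p$ and $\varphi=p\,Y\cdot\xi$. This function has mean zero, because $\int(Y\cdot\xi)|W|^{-p}d\mu=u_n\,F\cdot\xi=0$. Since $b\cdot\nabla\varphi=-pQ(b,\xi)$, equation \eqref{eq:r1} reads $\E_q\varphi^2=p\,\E_qQ(b,\xi)$.

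Put $\zeta=\xi-b$. Subtract \eqref{eq:r2} from twice \eqref{eq:r1}, and use $2Q(b,\xi)-Q(b,b)=Q(\xi,\xi)-Q(\zeta,\zeta)$. This gives
\[
p^2\,\E_q(Y\cdot\xi)^2\le
\E_q\Big[pQ(\xi,\xi)-pQ(\zeta,\zeta)-\rho|b|^2-\frac{p^2}{N}(Y\cdot\zeta)^2\Big].
\]
We have $Q(\xi,\xi)-p(Y\cdot\xi)^2=|W|^{-2}(1-n(\omega\cdot\xi)^2)$, and $|W|^{-2}q$ is proportional to the posterior density. Rearranging and dividing by $p\,\E_q|W|^{-2}$, we obtain
\begin{equation}\label{eq:key}
1-\beta\ge\E_X\Big[|\zeta|^2+\Big(\frac pN-2\Big)(\omega\cdot\zeta)^2+a\,|\xi-\zeta|^2\Big],
\qquad a=\frac{\rho|W|^2}{p}.
\end{equation}
We bound the integrand pointwise, using $|w'|^2+a|w-w'|^2\ge\frac{a}{1+a}|w|^2$, which holds for all vectors $w,w'$ when $a>-1$.

(i) Let $\perp$ denote projection orthogonal to $\omega$. Since $p\ge N$ and $a\ge a_0:=\rho\delta^2/p\ge0$, the integrand is at least
\[
|\zeta_\perp|^2+a_0|\xi_\perp-\zeta_\perp|^2\ge\frac{a_0}{1+a_0}\big(1-(\omega\cdot\xi)^2\big).
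\]
Thus $(1+a_0)(1-\beta)\ge a_0(1-\beta/n)$, that is, $\beta\,(1+a_0(n-1)/n)\le1$. The claim follows from $\frac{n-1}{n(n-2)}\ge\frac1{n-1}$.

(ii) Here $p\ge2N$, so the middle term in \eqref{eq:key} is nonnegative. Also $p\ge100\rho_-R^2$ and $\rho_-\delta^2<p/4$, so
\begin{equation}\label{eq:half}
\rho_-|W|^2\le\rho_-(\delta+2R)^2\le\big(\tfrac12+\tfrac15\big)^2p\le\tfrac p2 .
\end{equation}
Hence $-\frac12\le a<0$, and the integrand is at least $a/(1+a)\ge2a$. By Lemma~\ref{lem:local}(a), $\beta\le1+2\rho_-\E_X|W|^2/p\le1+8\rho_-\delta^2/p$.

(iii) Since $\E_X(W\cdot\xi)=0$, we have $\beta\le n\delta^{-2}\Var_X(y\cdot\xi)\le nR^2/\delta^2$.
\end{proof}

The last estimate is needed only for the discretization error.

\begin{lemma}\label{lem:Dm}
We have $\|Dm(X)\|_{\mathrm{op}}\le n(1+\chi)$. If $\nu\ge\nu_*$, then $\|Dm(X)\|_{\mathrm{op}}\le8(1+\rho_-R^2)$.
\end{lemma}

\begin{proof}
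Let $e$ and $e'$ be unit vectors. By \eqref{eq:deriv},
\[
|Dm\,e|\le n\big(\E_X[|W||Y|]+\E_X|W|\,\E_X|Y|\big)\le n(1+\chi).
\]
Equation \eqref{eq:deriv} also gives $|e'\cdot Dm\,e|^2\le n^2\Var_X(y\cdot e')\Var_X(Y\cdot e)$, which we use when $\nu\ge\nu_*$.

Suppose first that $\rho_-\delta^2<p/4$, so that \eqref{eq:half} holds. Since $n-2N\ge2$, all real numbers $\varphi$ and $s$ satisfy
\[
\frac{(\varphi-ns)^2}{N}-2ns^2\ge-\frac{2\varphi^2}{n-2N}\ge-\varphi^2 .
\]
Apply Lemma~\ref{lem:reilly} with $j=n$ to a centered function $\varphi$, and take $s=Y\cdot b$. Then
\[
2\,\E_X\varphi^2\ge\E_X\big[(n|W|^{-2}+\rho)|b|^2\big]\ge\frac n2\,\E_X\big[|b|^2|W|^{-2}\big].
\]
Together with \eqref{eq:r1} and Cauchy--Schwarz, this gives $\Var_X\varphi\le\frac4n\E_X[|W|^2|\nabla\varphi|^2]$. Hence $\Var_X(y\cdot e')\le16\delta^2/n$ and $\Var_X(Y\cdot e)\le4/(n\delta^2)$, so $\|Dm\|_{\mathrm{op}}\le8$.

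Suppose next that $\rho_-\delta^2\ge p/4$. The map $y\mapsto Y$ is $\delta^{-2}$-Lipschitz on $\Kb$, so $\Var_X(Y\cdot e)\le\delta^{-4}\E_X|y-m|^2\le R^2/\delta^4$. Also $\Var_X(y\cdot e')\le R^2$ and $n\le2p$. Therefore $\|Dm\|_{\mathrm{op}}\le nR^2/\delta^2\le8\rho_-R^2$.
\end{proof}

\section{Proofs for the Endpoint Map}\label{app:contract}

\subsection{Proof of Theorem~\ref{thm:contract}}

\textbf{Step 1: Trajectories converge and cross every high level set.}
Let $X_\tau$ solve \eqref{eq:auto} with $X_0=X$. Its last coordinate is $re^{-\tau}$ and $m$ is bounded, so the solution exists for all $\tau\ge0$. Let $\Delta>0$ be a uniform bound on $|m-y_0|$. We can take $\Delta=2R$, or $\Delta=\sqrt{3N/\rho}$ if $\rho>0$, by Lemma~\ref{lem:local}(b).

The function $\delta$ is $C^1$ on $\HH$, with gradient $(X-y_0)/\delta$. Since $m\in\Kb$, we have $(X-y_0)\cdot(y_0-m)\ge0$. Therefore
\begin{equation}\label{eq:speed}
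\delta(X_\tau)\le-\frac{d}{d\tau}\delta(X_\tau)\le\delta(X_\tau)+\Delta .
\end{equation}
Thus $\delta(X_\tau)\le e^{-\tau}\delta(X)$. By Lemma~\ref{lem:local}(a), the trajectory has finite length. Its limit $P(X)$ lies in $\Kb$, and
\begin{equation}\label{eq:length}
|P(X)-X|\le\chi\,\delta(X).
\end{equation}
By \eqref{eq:deriv}, $u_p(X_\tau)$ has positive derivative. Lemma~\ref{lem:local}(c) and $p\ge N$ give $\int|P(X)-y|^{-p}d\mu(y)=\infty$. So $u_p(X_\tau)\to\infty$ by Fatou's lemma.

Fix a ball $U\Subset\HH$ and a number $c>\sup_Uu_p$. The trajectory of each $X\in U$ meets $\{u_p=c\}$ at a unique time $\tau_c(X)$, which is smooth in $X$ by the implicit function theorem. Put $P_c(X)=X_{\tau_c(X)}$. Then $P_c\to P$ pointwise on $U$ as $c\to\infty$. Moreover $\delta(P_c(X))\le c^{-1/p}$, because $u_p\le\delta^{-p}$.

\textbf{Step 2: Only the orthogonal perturbation survives.}
Let $e_\tau$ solve the linearized equation $\dot e_\tau=-DF(X_\tau)e_\tau$. Write $e_\tau=\eta_\tau+\alpha_\tau F(X_\tau)$ with $\eta_\tau\perp F(X_\tau)$. The vector $F(X_\tau)$ solves the same linear equation, so $\dot\eta+\dot\alpha F=-DF\,\eta$. Taking the inner product with $\eta$ gives
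\[
\frac12\frac{d}{d\tau}|\eta|^2=-\eta\cdot DF\,\eta\le\big(\bar\beta(\delta(X_\tau))-1\big)|\eta|^2 ,
\]
where $\bar\beta(s)$ is the smallest bound in Proposition~\ref{prop:beta} that applies at $\delta=s$.

The vector $DP_c(X)e_0$ differs from $e_{\tau_c}$ by a multiple of $F$. It is tangent to $\{u_p=c\}$, hence orthogonal to $F$, so it equals $\eta_{\tau_c}$. We also have $|\eta_0|\le|e_0|$. Apply Gr\"onwall's inequality, and change variables from $\tau$ to $s=\delta(X_\tau)$ using \eqref{eq:speed}:
\[
\|DP_c(X)\|_{\mathrm{op}}\le\exp\int_{\delta(P_c(X))}^{\delta(X)}
\Big[\frac{(\bar\beta(s)-1)_+}{s}-\frac{(1-\bar\beta(s))_+}{s+\Delta}\Big]ds .
\]
The integrand is bounded near zero, and the lower limit tends to zero uniformly on $U$. Let $c\to\infty$, and then shrink $U$ to a point. We obtain
\begin{equation}\label{eq:lip}
\lip P(X)\le\exp\int_0^{\delta(X)}
\Big[\frac{(\bar\beta(s)-1)_+}{s}-\frac{(1-\bar\beta(s))_+}{s+\Delta}\Big]ds .
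\end{equation}

\textbf{Step 3: The bound $A$.}
If $\rho\ge0$, the positive term in \eqref{eq:lip} vanishes. If $\rho<0$, put $s_0^2=p/(4\rho_-)$. The positive term contributes at most
\[
\int_0^{s_0}\frac{8\rho_-s}{p}\,ds+\int_{s_0}^\infty\frac{nR^2}{s^3}\,ds
=1+\frac{2n\rho_-R^2}{p}\le1.04+2\rho_-R^2\le\log A .
\]

\textbf{Step 4: The bound $L_R/\delta$.}
Put $s_1=\sqrt nR$. For $\delta\le s_1$ we have $A\le L_R/\delta$, so Step~3 suffices. For $\delta>s_1$, take $\Delta=2R$. The integral of the subtracted term in \eqref{eq:lip} is at least
\[
\int_{s_1}^\delta\frac{1-s_1^2/s^2}{s+2R}\,ds\ge\log\frac{\delta+2R}{s_1+2R}-\frac12 .
\]
Hence $\lip P\le\sqrt e\,A\,(s_1+2R)/(\delta+2R)\le L_R/\delta$.

\textbf{Step 5: The bound $L_\rho/\delta$.}
Let $\rho>0$. Put $s_2=\sqrt{(n-1)/\rho}$ and $\Delta=\sqrt{3N/\rho}=\gamma s_2$, where $\gamma=\sqrt{3N/(n-1)}<\sqrt3$. By Proposition~\ref{prop:beta}(i) and \eqref{eq:lip},
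\[
\delta\,\lip P\le s_2\exp\Big(\log S-\int_0^S\frac{s^2\,ds}{(1+s^2)(s+\gamma)}\Big),\qquad S=\delta/s_2 .
\]
The exponent is increasing in both $S$ and $\gamma$. Since
\[
\frac{s^2}{(1+s^2)(s+\gamma)}=\frac1{1+\gamma^2}\Big(\frac{\gamma^2}{s+\gamma}+\frac{s-\gamma}{1+s^2}\Big),
\]
its limit as $S\to\infty$ is
\[
H(\gamma)=\frac{\gamma^2\log\gamma+\pi\gamma/2}{1+\gamma^2}\le H(\sqrt3)<1.093<\log3 .
\]
We also have $H(\gamma)\le\sqrt3\,\gamma=3\sqrt{N/(n-1)}$. For $\gamma\le1$ this follows from $H(\gamma)\le\pi\gamma/2$, and for $\gamma>1$ from $\log3<\sqrt3$. Thus $\delta\,\lip P\le L_\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:iff}}

Put $g=f^{1/(\nu-2)}$. If $g$ is concave, apply Theorem~\ref{thm:contract} with $\rho=0$ and $k=\nu-2$, and use the convexity of $\HH$.

Conversely, suppose that $P$ is $1$-Lipschitz. The probability density in $y$ proportional to $(r^2+|y-x|^2)^{-n/2}$ is symmetric about $x$ and has covariance $r^2I/(\nu-2)$. Outside any fixed ball about $x$, its supremum and its contribution to the covariance are both $O(r^\nu)=o(r^2)$. Expanding $f$ to first order inside a small such ball gives
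\[
m(x,r)-x=\frac{r^2}{\nu-2}\nabla\log f(x)+o(r^2)=r^2\nabla\log g(x)+o(r^2)\qquad(r\to0),
\]
uniformly for $x$ in compact subsets of $\K$. Along \eqref{eq:auto} the height is $re^{-\tau}$. For small $r$ the first $d$ coordinates therefore stay within $O(r^2)$ of $x$, and integration gives
\[
P(x,r)=x+\tfrac12r^2\nabla\log g(x)+o(r^2).
\]
Apply the squared Lipschitz inequality to the points $(x,s\,g(x))$ and $(x',s\,g(x'))$, with $x,x'\in\K$. As $s\to0$, the terms of order $s^2$ give
\[
(x-x')\cdot\big(g(x)\nabla g(x)-g(x')\nabla g(x')\big)\le\big(g(x)-g(x')\big)^2 .
\]
Divide by $|x-x'|^2$, and let $x'\to x$ along a unit direction $e$. Then $g\,\partial_e^2g+(\partial_eg)^2\le(\partial_eg)^2$, so $g$ is concave. \qed

\section{Proofs for Transport from the Sphere}\label{app:sphere}

\subsection{Proof of Theorem~\ref{thm:sphere}}

The laws of $Z_t$ solve the continuity equation with field $v$. For $T<1$, this field is locally Lipschitz on $\R^d\times[0,T]$, and $\int_0^T\E|v(Z_t,t)|\,dt<\infty$. These laws are therefore the images of the prior under the flow \citep[Proposition~8.1.8]{ags}. By Theorem~\ref{thm:contract}, every solution $z_t$ converges as $t\to1$. Hence $\Phi$ pushes the prior forward to $\mu$.

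Along \eqref{eq:ode} we have $\frac{d}{dt}\frac{z_t}{1-t}=\frac{m(\iota_t(z_t))}{(1-t)^2}$. Since $m$ takes values in the convex set $\Kb$, integration gives $z_t=(1-t)z_0+t\,c_t$ with $c_t\in\Kb$. Equivalently,
\begin{equation}\label{eq:cone}
\iota_t(z_t)=c_t+s_t\,\theta(z_0),\qquad s_t=\frac{1-t}{t}\langle z_0\rangle .
\end{equation}
On the segment from this point to $s_t\theta(z_0)$ we have $\delta\ge s_t-2R$. For small $t$, equation \eqref{eq:phiP} and Theorem~\ref{thm:contract} give
\[
|\Phi(z_0)-P(s_t\theta(z_0))|\le\frac{RL}{s_t-2R}.
\]
Letting $t\to0$ shows that $\Phi(z_0)=\lim_{s\to\infty}P(s\,\theta(z_0))$.

The open hemisphere is geodesically convex, and $\delta(s\theta)\ge s-R$ on it. For $s>R$, the map $\theta\mapsto P(s\theta)$ is therefore $sL/(s-R)$-Lipschitz. Its limit $\widetilde\Phi$ is $L$-Lipschitz and extends to $S^d_+$. For integer $\nu$, compose it with the map $(x,w)\mapsto(x,|w|)$ on $S^{n-1}$. The choice $\nu=k+2$ gives $n=N+2$, so (i) and (ii) follow from \eqref{eq:L}. \qed

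\subsection{Proof of Proposition~\ref{prop:lower}}

In each part, let $T$ be a Lipschitz map that pushes the uniform measure on $S^D$ forward to $\mu$. Its image is compact and has full measure, so it contains $\Kb$.

(i) At $|y|=s<\pi/2$, the Hessian of $\cos|y|$ has eigenvalues $-\cos s$ and $-(\sin s)/s\le-\cos s$. So Assumption~\ref{a:cd} holds with $\rho=k$. A ball of radius $s$ about a boundary point has measure $O(s^N)$, while its preimage contains a spherical cap of radius $s/\Lip T$. Letting $s\to0$ forces $D\ge N$.

Next, inscribe a regular simplex in $\Kb$. Its $d+1$ vertices are at mutual distance $\pi\sqrt{(d+1)/(2d)}$. Choose preimages $\theta_0,\dots,\theta_d$ of the vertices. Since $|\sum_i\theta_i|^2\ge0$, two of them have inner product at least $-1/d$. Their distance is at most $\arccos(-1/d)$, so $\Lip T\ge c_d$.

(ii) The spectral gap of $S^D$ is $D$. Hence every Lipschitz $\varphi$ satisfies
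\begin{equation}\label{eq:poincare}
D\Var_\mu\varphi\le(\Lip T)^2\int|\nabla\varphi|^2d\mu .
\end{equation}
Take $\varphi(y)=y_1$, and let $\mu$ be uniform on boxes that tend to the segment $[-R,R]\times\{0\}$. The variance tends to $R^2/3$.

(iii) The density $f(y)\propto\cosh^k(y\sqrt{\rho_-/k})$ satisfies $\CD(\rho,1+k)$. Let $\varphi$ be the identity clipped to $[-R/4,R/4]$. Since $s^2/3\le\log\cosh s\le s^2/2$ on $[0,1]$,
\[
\frac{\Var_\mu\varphi}{\int\varphi'^2d\mu}
\ge\frac{R^2}{16}\,\frac{\mu(|y|\ge3R/4)}{\mu(|y|\le R/4)}
\ge\frac{R^2}{16}\,\frac{f(3R/4)}{f(R/4)}
\ge\frac{R^2}{16}\,e^{5\rho_-R^2/32}.
\]
Now apply \eqref{eq:poincare}. \qed

\subsection{Proof of Corollary~\ref{cor:spec}}

Take $\nu=k+2$, so that $n=N+2$. Composition with $\widetilde\Phi$ preserves $L^2$ norms and multiplies Dirichlet energies by at most $L^2\le9(N+1)/\rho$. Hence $\lambda_j(\mu)\ge L^{-2}\lambda_j(\sigma_\nu)$, which is the contraction principle of \citet{milman}.

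In the coordinate $x=(\theta_1,\dots,\theta_d)$, the weighted Laplacian of $(S^d_+,\sigma_\nu)$ is
\[
\Delta_x-\sum_{i,i'}x_ix_{i'}\partial_i\partial_{i'}-(n-1)\,x\cdot\nabla .
\]
It is symmetric, preserves polynomials of degree at most $l$, and multiplies their terms of degree $l$ by $-l(l+N)$. The orthogonal polynomials thus form a complete eigenbasis. Exactly $\binom{d+l-1}{d}$ of them have degree less than $l$, which proves the claim. \qed

\section{Proof of Theorem~\ref{thm:euler}}\label{app:euler}

\textbf{Step 1: Stability.}
For $0<t<1$ we have $\delta(\iota_t(z))\ge\sqrt\nu(1-t)/t$. By \eqref{eq:phiP} and Theorem~\ref{thm:contract},
\[
\Lip\Phi_t\le\min\Big\{\frac At,\ \frac{L}{\sqrt\nu(1-t)}\Big\}\le A+\frac L{\sqrt\nu}=\Lambda .
\]
The map $\Phi_1$ is the identity. The case $t=0$ follows from Theorem~\ref{thm:sphere}, since $\theta$ is $\nu^{-1/2}$-Lipschitz. The stated bound on $\Lambda$ holds because $\sqrt e(\sqrt n+2)\le4\sqrt n$ for $n\ge3$.

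The value $\Phi_t(z_t)$ is constant along solutions of \eqref{eq:ode}. For a smooth curve $w_t$ on $[t',t'']\subset[0,1)$, comparison with the solution through $w_t$ gives
\[
|\Phi_{t+s}(w_{t+s})-\Phi_t(w_t)|\le\Lambda s\,|\dot w_t-v(w_t,t)|+O(s^2)
\]
uniformly in $t$. Summing over finer and finer partitions yields the Alekseev--Gr\"obner bound
\begin{equation}\label{eq:ag}
|\Phi_{t''}(w_{t''})-\Phi_{t'}(w_{t'})|\le\Lambda\int_{t'}^{t''}|\dot w_t-v(w_t,t)|\,dt .
\end{equation}

\textbf{Step 2: One Euler step with the exact field.}
Let $m_j=\E[Z_1\mid Z_{t_j}=z]$ evaluated at $z=\bar z_j$. Since $\hat m\in\Kb$, induction gives $\bar z_j\in(1-t_j)\bar z_0+t_j\Kb$. As in \eqref{eq:cone}, it follows that
\begin{equation}\label{eq:near}
\delta(\iota_{t_j}(\bar z_j))\le\frac{1-t_j}{t_j}\langle\bar z_0\rangle\qquad(1\le j\le J-1).
\end{equation}
Fix $j\le J-2$. For $t\in[t_j,t_{j+1}]$ put $w_t=\bar z_j+(t-t_j)v(\bar z_j,t_j)$, and for $t>0$ put $X_t=\iota_t(w_t)$. Then $\dot w_t=(m_j-w_t)/(1-t)$, so
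\begin{equation}\label{eq:defect}
\dot w_t-v(w_t,t)=\frac{m_j-m(X_t)}{1-t},\qquad
X_t-m_j=\frac{1-t}{t}V_j,\qquad \dot X_t=-\frac{V_j}{t^2},
\end{equation}
for a vector $V_j$ independent of $t$. Also $m(X_t)\to m_j$ as $t\downarrow t_j$. We bound the derivative of $m(X_t)$ in two cases.

If $t_j<1/2$, then $t\le2/3$. At $X=X_t$ we have $Y\cdot(X_t-m_j)=1+Y\cdot(y-m_j)$, and the constant has no effect on a covariance. Use \eqref{eq:deriv} with $\E_X|y-m|\le R$, $|y-m_j|\le2R$ and $|Y|\le t/(\sqrt\nu(1-t))$. This gives
\[
\Big|\frac{d}{dt}m(X_t)\Big|=\frac{|Dm(X_t)(X_t-m_j)|}{t(1-t)}
\le\frac{2nR^2}{\sqrt\nu(1-t)^2}\le\frac{18nR^2}{\sqrt\nu}.
\]

If $t_j\ge1/2$, note that $X_{t_j}-m_j=F(X_{t_j})$. Lemma~\ref{lem:local}(a) and \eqref{eq:near} give $|V_j|\le\chi\langle\bar z_0\rangle$. Lemmas~\ref{lem:local}(a) and~\ref{lem:Dm} give $\chi\|Dm\|_{\mathrm{op}}\le\Gamma$. Hence $|\frac{d}{dt}m(X_t)|\le4\Gamma\langle\bar z_0\rangle$.

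Put $G=18nR^2/\sqrt\nu+4\Gamma\langle\bar z_0\rangle$ and $\epsilon_j=|\hat v(\bar z_j,t_j)-v(\bar z_j,t_j)|$. In both cases $|m_j-m(X_t)|\le hG$. Since $|\bar z_{j+1}-w_{t_{j+1}}|=h\epsilon_j$, equations \eqref{eq:ag} and \eqref{eq:defect} give
\begin{equation}\label{eq:step}
|\Phi_{t_{j+1}}(\bar z_{j+1})-\Phi_{t_j}(\bar z_j)|
\le\Lambda h\epsilon_j+\Lambda hG\int_{t_j}^{t_{j+1}}\frac{dt}{1-t}.
\end{equation}

\textbf{Step 3: The last step and summation.}
Let $X=\iota_{1-h}(\bar z_{J-1})$. We have $|\bar z_J-m(X)|=h\epsilon_{J-1}$. By Lemma~\ref{lem:local}(a), \eqref{eq:length} and \eqref{eq:near},
\[
|m(X)-\Phi_{1-h}(\bar z_{J-1})|\le|F(X)|+|X-P(X)|\le2\chi\,\delta(X)\le4\chi h\langle\bar z_0\rangle\le hG .
\]
Add these two bounds to the sum of \eqref{eq:step} over $j\le J-2$. As $\Lambda\ge1$, we get
\[
|\bar z_J-\Phi(\bar z_0)|\le\Lambda\Big[h\sum_{j=0}^{J-1}\epsilon_j+G\,h\log\frac eh\Big].
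\]
The variable $\Phi(\bar z_0)$ has law $\mu$, and $\E\langle\bar z_0\rangle^2=\nu(n-2)/(\nu-2)\le3n$ for $\nu\ge3$. Taking $L^2$ norms and using $4\sqrt3\le7$ proves the main bound. For $\nu=\nu_*$ we have $\nu\ge d$ and $n=2N+2+100\rho_-R^2\le2\nu$, which gives the last statement. \qed

\end{document}
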